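# A Short Proof of Correctness for Hybrid Causal Discovery from Time Series

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hybrid algorithms recover a causal graph from time series by using conditional independence to find the edges and noise asymmetries to orient them. Bystrova et al. (2024) introduced two classes of such algorithms, NBCB and CBNB, with a correctness theorem for each. This paper gives a short argument for both classes, without d-separation, the backdoor criterion or a soundness theorem for the PC algorithm. The NBCB theorem is proved as stated. The CBNB theorem is proved under the original assumptions when each group of nodes is adjusted for all of its outside parents, which is what the original argument requires. The original algorithm adjusts only for the lagged parents of the group, and we show that the theorem is then false. We prove that two small changes to the algorithm each restore it, one for all identifiable models and one for linear non-Gaussian models.

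## 1 Introduction

In ecology, medicine and the monitoring of computer systems, time series are often the only evidence of how the parts of a system act on one another. Constraint-based methods use such data to decide which variables are adjacent in the causal graph. Noise-based methods restrict the form of the mechanisms and can then tell cause from effect.

Bystrova et al. (2024) combine the two families in either order. Noise-based-then-constraint-based (NBCB) algorithms order the variables and then prune edges. Constraint-based-then-noise-based (CBNB) algorithms prune first and then order small sets of nodes, called undirected cycle groups, one at a time. Their Theorems 1 and 2 assert that both classes return the true graph. The proofs assume that the pruning algorithm is sound and complete and, for CBNB, go through the backdoor paths between two nodes of a group.

We work directly with the structural equations. The contributions are as follows:

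- We treat both classes with two elementary facts. A noise term is independent of the non-descendants of its variable, and distinct nodes of a group receive their outside instantaneous inputs from disjoint sets of nodes.
- We show that the CBNB theorem cannot be proved word for word, because it fails with the adjustment set of the original algorithm.
- We prove it with the adjustment set that the original argument needs, and for two variants that use only the output of the pruning step.

Section 2 fixes the setting, and Section 3 reviews earlier work and the two basic steps. Section 4 states the theorems and Section 5 gives the counterexamples. Sections 6 and 7 contain a discussion and a conclusion. The theorems are proved in Appendix A.

## 2 Background

Let $\mathbb V_t$ be the finite set of variables at time $t$. We call these *instantaneous* and earlier variables *lagged*, and we often omit time indices. A dynamic structural causal model (SCM) consists of equations

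$$Y=f_Y(\mathrm{Pa}(Y),\xi_Y),\qquad Y\in\mathbb V_t, \tag{1}$$

where $\xi_Y$ is a noise term and $\mathrm{Pa}(Y)$ is the set of parents of $Y$ in the full-time causal graph. This graph is acyclic and has no edge pointing backward in time. A node is neither a descendant nor a non-descendant of itself.

### 2.1 Assumptions

The assumptions and their numbering are those of Bystrova et al.

**Assumption 1** (Causal sufficiency). The noise terms are jointly independent. As usual for a dynamic SCM, those at time $t$ are independent of the past.

**Assumption 2** (Causal Markov condition). Given its parents, each variable is independent of its other non-descendants.

**Assumption 3** (Adjacency faithfulness; Ramsey et al., 2006). Adjacent variables are dependent given any set of other variables.

**Assumption 4** (Identifiable functional model; Peters et al., 2011). The SCM lies in a model class with the following properties, for some family $\mathcal F$ of bivariate functions.

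- Fixing all parents but one in an equation of the class gives a function in $\mathcal F$.
- Let $X\to Y$ be an edge. Let $\mathbb S\not\ni X$ be a finite set of non-descendants of $Y$ containing the other variables in the equation of $Y$. Then, given some value of $\mathbb S$, one cannot write $X=g(Y,N)$ with $g\in\mathcal F$ and $N\perp\!\!\!\perp Y$.

Conditioning on a value is understood as in Peters et al. (2011). Linear equations with non-Gaussian noise satisfy Assumption 4 (Example 1 there).

**Assumption 5** (Consistency throughout time). The graph is invariant under time shifts and has maximal lag $\gamma$.

By repeated substitution in (1), each instantaneous variable is a function of the past, its own noise and the noises of its instantaneous ancestors. Assumption 1 therefore gives:

> **(N)** For $\mathbb I\subseteq\mathbb V_t$, the noises $(\xi_Y)_{Y\in\mathbb I}$ are independent of any set of present or past variables that contains no node of $\mathbb I$ and no descendant of one.

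We use (N) in place of Assumption 2.

### 2.2 Causal graphs for time series

The *window causal graph* is the part of the full-time graph on times $t-\gamma,\dots,t$. The *extended summary causal graph* merges the lags of each series into one node $X_{t-}=(X_{t-\gamma},\dots,X_{t-1})$, which is a parent of $Y_t$ when one of its coordinates is. We write $\mathcal G^\star$ for either graph. By Assumption 5, it suffices to recover the edges into $\mathbb V_t$.

A *causal order* of a set of nodes is an order in which all edges within the set point forward. The *instantaneous skeleton* is the undirected graph of adjacencies within $\mathbb V_t$. A *component* is a connected component of this graph.

## 3 Related works

### 3.1 Literature review

*Constraint-based approaches.* Pruning by conditioning on candidate parents comes from the PC algorithm (Spirtes et al., 2000). Ramsey et al. (2006) showed that adjacency faithfulness suffices for this step, and Runge (2020) and Assaad et al. (2022) adapted it to time series. Lemma 1 is this classical argument, written in terms of noises.

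*Noise-based approaches.* Ordering by repeated regression and independence testing is due to Mooij et al. (2009). Its justification in Appendix B is adapted from Peters et al. (2011, 2014).

*Elimination of variables.* Removing variables from an SCM by substitution is standard (Bongers et al., 2021). So is absorbing into a noise term the hidden variables that feed a single observed one (Hoyer et al., 2008; Salehkaleybar et al., 2020). The last two papers also describe how a hidden cause and a noise term can exchange roles, which is the mechanism behind our first counterexample. The second uses the known fact that elimination can destroy additive noise (see Cai et al., 2019).

*Hybrid frameworks.* The closest work is Bystrova et al. (2024), whose NBCB theorem extends one of Assaad et al. (2021). Zan et al. (2026) use CBNB as a subroutine. Tramontano et al. (2022) orient a linear non-Gaussian polytree edge by edge, which corresponds to Theorem 2(c) without lags or cycles. We know of no later proof of the two theorems.

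### 3.2 Details on the constraint-based and noise-based steps

**Pruning.** Each $Y\in\mathbb V_t$ has a set of candidate parents, which shrinks as edges are deleted. For $n=0,1,2,\dots$, the edge between $Y$ and a candidate $X$ is deleted if $X\perp\!\!\!\perp Y\mid\mathbb S$ for some set $\mathbb S$ of $n$ other candidates of $Y$.

- In step CB1, the initial candidates are all other nodes of $\mathcal G^\star$.
- In step CB1′, an order of $\mathbb V_t$ is given. The initial candidates are the lagged nodes and the predecessors of $Y$.

**Ordering.** A noise-based routine orders a set $\mathbb I\subseteq\mathbb V_t$ while adjusting for a finite set $\mathbb A$ of other present or past variables.

**Definition 1** (Admissible pair). The pair $(\mathbb I,\mathbb A)$ is *admissible* if $\mathbb A$ contains no descendant of $\mathbb I$ and

$$Y=F_Y(\mathrm{Pa}(Y)\cap\mathbb I,\ \mathbb A,\ \varepsilon_Y),\qquad Y\in\mathbb I, \tag{2}$$

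where $\mathbb A$ and the noises $\varepsilon_Y$ are mutually independent, and these equations satisfy Assumption 4 on the edges within $\mathbb I$. The function $F_Y$ need not use all of $\mathbb A$.

The routine is *correct* if it returns a causal order of $\mathbb I$ on every admissible pair. Bystrova et al. make correctness of the routine part of the definition of both classes, and we keep this convention. For completeness, Appendix B proves it for the regress-and-test recursion.

## 4 Correctness of the hybrid algorithms

### 4.1 NBCB class of algorithms

An NBCB algorithm orders $\mathbb V_t$ while adjusting for all lagged variables in the window, and then runs CB1′. It orients the surviving edges by time and by the order found.

**Theorem 1.** *Under Assumptions 1–5 and with exact conditional independence information, every NBCB algorithm returns $\mathcal G^\star$.*

This is Theorem 1 of Bystrova et al. It is proved in Appendix A.

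### 4.2 CBNB class of algorithms

A CBNB algorithm runs CB1, orients the lagged edges by time, and divides the instantaneous edges into groups. For each group, it orders the node set $\mathbb I$ while adjusting for a set $\mathbb A$, and orients the edges of the group accordingly.

The *undirected cycle groups* are obtained by merging cycles of the instantaneous skeleton that share an edge. An edge on no cycle is a group by itself. These groups are the blocks of graph theory (Diestel, 2017, Section 3.1). We use only that a group is connected and contains every cycle with which it shares an edge.

**Theorem 2.** *Under Assumptions 1–5 and with exact conditional independence information, every CBNB algorithm returns $\mathcal G^\star$ in each of the following cases.*

- *(a) The groups are the undirected cycle groups, and $\mathbb A=\mathrm{Pa}(\mathbb I)\setminus\mathbb I$.*
- *(b) The groups are the components, and $\mathbb A$ is the set of lagged parents of $\mathbb I$.*
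- *(c) The groups are the undirected cycle groups, $\mathbb A$ is the set of lagged parents of the component containing $\mathbb I$, and the SCM is linear with non-Gaussian noise.*

*In each case, further lagged variables may be added to $\mathbb A$.*

The proof is in Appendix A. Case (a) is the statement that the argument of Bystrova et al. supports, since that argument blocks paths with the parents of the group. However, CB1 does not reveal which instantaneous neighbours of a group are its parents, and their algorithm adjusts only for the lagged ones. Cases (b) and (c) close this gap using only the output of CB1.

## 5 Counterexamples

The first example shows that Theorem 2 of Bystrova et al. is false for the algorithm as they define it.

**Proposition 1.** *There are two linear non-Gaussian SCMs satisfying Assumptions 1–5 such that any CBNB algorithm that orders each undirected cycle group from that group and its lagged parents alone fails on one of them.*

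The first of these models is

$$
\begin{aligned}
U_t&=\xi^u_t, & Z_t&=U_{t-1}+\xi^z_t, & W_t&=-U_{t-1}+\xi^w_t,\\
X_t&=Z_t+\xi^x_t, & Y_t&=X_t+W_t+\xi^y_t.
\end{aligned}\tag{3}
$$

Here $\xi^z,\xi^w,\xi^x,\xi^y$ are uniform on $[-1,1]$, and $\xi^u$ is distributed as the sum of two independent such variables. The group $\{X_t,Y_t\}$ has no lagged parent, yet it is confounded along

$$X_t\leftarrow Z_t\leftarrow U_{t-1}\to W_t\to Y_t .$$

The second example shows that case (c) does not extend to all identifiable models, even if one adjusts for the entire past.

**Proposition 2.** *There are two additive noise SCMs satisfying Assumptions 1–5 such that any CBNB algorithm that orders each undirected cycle group from its conditional law given the past fails on one of them.*

The first of these models is

$$X_t=\xi^x_t,\quad W_t=\xi^w_t,\quad Z_t=X_t+\xi^z_t,\quad Y_t=\left\lfloor \frac{X_t+W_t}{2}\right\rfloor+\xi^y_t, \tag{4}$$

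where $\xi^w,\xi^z,\xi^y$ are uniform on $\{0,1\}$ and $\xi^x$ is $\mathrm{Binomial}(2,1/2)$. Both propositions are proved in Appendix C.

## 6 Discussion

For NBCB, our proof follows the original outline, with (N) replacing the appeal to soundness and completeness. The main simplification concerns CBNB. One observation about ancestors, Lemma 2, replaces the analysis of backdoor paths and colliders for each pair of nodes. It treats a whole group at once and yields its structural equations, which are what a noise-based routine needs. Case (b) does not even need this lemma.

The two repairs have different costs. Case (b) covers every identifiable model but uses larger groups. Case (c) keeps the cycle groups and only adds lagged regressors, which makes it the natural change for the linear implementation of Bystrova et al. Like the original theorems, our results concern exact distributions and give no finite-sample guarantee.

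## 7 Conclusion

The correctness of both hybrid classes follows from the independence of the noises and one property of blocks. NBCB is correct as proposed. CBNB is correct once it adjusts for all outside parents of each group or, in the linear non-Gaussian case, for the lagged parents of the surrounding component.

## A Proofs

**Lemma 1.** *CB1, and CB1′ started from a causal order, leave exactly the adjacencies of $\mathcal G^\star$.*

*Proof.* By Assumption 3, no true edge is deleted. This includes edges $X_{t-}\to Y$, since conditional independence of a vector implies that of each coordinate. So the set $\mathbb S$ of parents of $Y$ in $\mathcal G^\star$ always stays among the candidates of $Y$.

Any other edge joins some $Y\in\mathbb V_t$ to a candidate $X$ that is not a descendant of $Y$. For CB1 this follows from acyclicity, and for CB1′ from the order being causal. Now $Y$ is a function of $(\mathbb S,\xi_Y)$, and $\xi_Y$ is independent of $(X,\mathbb S)$ by (N). Hence $X\perp\!\!\!\perp Y\mid\mathbb S$, and the edge is deleted at stage $n=|\mathbb S|$ at the latest. ∎

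The argument is unchanged if further lagged variables are added to $\mathbb S$, as in the tests of Runge (2020).

**Proof of Theorem 1.** Let $\mathbb A$ be the set of lagged variables in the window. Equations (1) have the form (2), so $(\mathbb V_t,\mathbb A)$ is admissible and the order found is causal. By Lemma 1, exactly the true edges survive. Time and the causal order give them their true directions. ∎

**Lemma 2.** *Let $\mathbb I$ be the node set of an undirected cycle group. For $Y\in\mathbb I$, let $\mathbb B_Y$ consist of the instantaneous parents of $Y$ outside $\mathbb I$, together with their instantaneous ancestors. Then the sets $\mathbb B_Y$ are disjoint from $\mathbb I$ and from one another.*

*Proof.* Delete the edges of the group from the instantaneous skeleton. No remaining path joins two nodes of $\mathbb I$. Indeed, a shortest such path, closed up by a path inside the group, would be a cycle with edges both inside and outside the group. So the nodes of $\mathbb I$ now lie in different connected pieces.

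Follow instantaneous edges backward from $Y$, starting with a parent outside $\mathbb I$. An edge with an end outside $\mathbb I$ was not deleted, so the walk stays in the piece of $Y$ up to its first return to $\mathbb I$. That return could only be at $Y$, which acyclicity forbids. Thus $\mathbb B_Y$ lies in the piece of $Y$ and avoids $\mathbb I$. ∎

**Proof of Theorem 2.** By Lemma 1, CB1 finds the true adjacencies, and time orients the lagged edges. Every instantaneous edge lies in a group, so it suffices to show that each pair $(\mathbb I,\mathbb A)$ is admissible.

In (a) and (b), $\mathbb A$ contains all parents of $\mathbb I$ outside $\mathbb I$. It contains no descendant of $\mathbb I$, by Lemma 2 in (a) and because it is lagged in (b). By (N), equations (1) already have the form (2), and they satisfy Assumption 4 by hypothesis.

In (c), substitute the equations of the nodes of $\mathbb B_Y$ into that of $Y$. These nodes lie in the component of $Y$, so all lagged variables that appear belong to $\mathbb A$. We obtain linear equations of the form (2), with unchanged coefficients within $\mathbb I$ and with

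$$\varepsilon_Y=\xi_Y+\sum_{Z\in\mathbb B_Y}c_Z\,\xi_Z$$

for some constants $c_Z$. By Lemma 2, different $\varepsilon_Y$ involve disjoint sets of noises at time $t$, so they and $\mathbb A$ are mutually independent. Each $\varepsilon_Y$ is non-Gaussian, because a sum of two independent variables is Gaussian only if both are Gaussian or constant (Cramér, 1936). Hence Assumption 4 holds. ∎

Linearity serves only to preserve Assumption 4. For an arbitrary SCM, the same substitution gives (2) with independent vector noises $\varepsilon_Y=(\xi_Z)_{Z\in\mathbb B_Y\cup\{Y\}}$. The adjustment in (c) therefore always removes confounding.

## B The ordering routine

The regress-and-test recursion starts with $\mathbb T=\mathbb I$. For $Y\in\mathbb T$, put $\mathbb O=(\mathbb T\cup\mathbb A)\setminus\{Y\}$. Call $Z\in\mathbb T\setminus\{Y\}$ *redundant* if $Y\perp\!\!\!\perp Z\mid\mathbb O\setminus\{Z\}$.

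The node $Y$ *passes* if it satisfies an equation $Y=g(\mathbb J,N)$ of the model class, where $\mathbb J\subseteq\mathbb O$ contains no redundant node and $N\perp\!\!\!\perp\mathbb O$. The recursion places a passing node last among $\mathbb T$, removes it, and repeats.

**Proposition 3.** *Under Assumption 3, this routine is correct.*

*Proof.* Let $(\mathbb I,\mathbb A)$ be admissible. We show that $Y$ passes exactly when it has no child in $\mathbb T$. By induction, $\mathbb T$ contains all parents in $\mathbb I$ of its members.

If $Y$ has no child in $\mathbb T$, then by (2) the set $\mathbb O$ is a function of $\mathbb A$ and of noises other than $\varepsilon_Y$. No parent is redundant, by Assumption 3. So $Y$ passes with its own equation.

Suppose that $Y$ passes and has a child in $\mathbb T$. Let $X$ be the last such child in a causal order of $\mathbb V_t$. Let $\mathbb D$ be the set of descendants of $X$ in $\mathbb T$, and put $\mathbb S=\mathbb O\setminus(\mathbb D\cup\{X\})$.

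No node of $\mathbb D$ is a child of $Y$. So $\mathbb D$ is a function of $(X,\mathbb S)$ and its own noises, and by (2) these noises are independent of $(X,Y,\mathbb S)$. Hence $Y\perp\!\!\!\perp\mathbb D\mid X,\mathbb S$. By weak union, every node of $\mathbb D$ is redundant, so $\mathbb J\subseteq\mathbb S\cup\{X\}$.

If $X\notin\mathbb J$, then $Y\perp\!\!\!\perp X\mid\mathbb S$, contrary to Assumption 3. Otherwise, given any value $s$ of $\mathbb S$, we have $Y=g_s(X,N)$ with $g_s\in\mathcal F$ and $N\perp\!\!\!\perp X$. The set $\mathbb S$ contains the other variables in the equation of $X$ and no descendant of $X$. This contradicts Assumption 4 for the edge $Y\to X$. ∎

## C Verification of the counterexamples

In both (3) and (4), the instantaneous skeleton is the path $Z_t-X_t-Y_t-W_t$. Exchanging the names $X\leftrightarrow Y$ and $Z\leftrightarrow W$ gives a second SCM with the same adjacencies, in which the middle edge is reversed. The pairs $(X_t,Y_t)$ are independent over time. They have no lagged parent in (3), and they are independent of the past in (4).

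It therefore suffices to check the assumptions and to show that $(X_t,Y_t)$ and $(Y_t,X_t)$ have the same law. The routine then receives the same input for this group in both SCMs, and errs on one. Assumptions 1, 2 and 5 hold by construction, with $\gamma=1$.

**Proof of Proposition 1.** Put $N=\xi^z_t+\xi^x_t$ and $N'=\xi^w_t+\xi^y_t$. Then

$$X_t=N+U_{t-1},\qquad Y_t=N+N',$$

where $N$, $N'$ and $U_{t-1}$ are independent and identically distributed. This gives the symmetry. Assumption 4 holds because the model is linear with non-Gaussian noise.

For Assumption 3, note that the process consists of independent copies of $(U_{t-1},Z_t,W_t,X_t,Y_t)$, so we may work in one copy. Fix an edge $C\to E$ and a set $\mathbb S$ of other nodes. Let $\eta$ be the vector of noises of the nodes outside $\mathbb S\cup\{C\}$. Substitution gives

$$E=\pm C+\ell(\mathbb S)+h(\eta)$$

with $\ell$ and $h$ linear, because the edge is the only directed path from $C$ to $E$.

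The map from the five noises to $(\eta,C,\mathbb S)$ is linear and unit triangular in a causal order. So $(\eta,C,\mathbb S)$ has a positive density wherever all five noises are interior to their ranges. Let $\eta^*$ maximize $h$ over the range of $\eta$. Let $(c^*,s^*)$ be the value of $(C,\mathbb S)$ when $\eta=\eta^*$ and the remaining noises are zero.

Those remaining noises stay interior in a neighbourhood of $(\eta^*,c^*,s^*)$. Hence, for $(c,s)$ near $(c^*,s^*)$, the essential supremum of $E$ given $C=c$ and $\mathbb S=s$ is $\pm c+\ell(s)+h(\eta^*)$. It varies with $c$, so $C$ and $E$ are dependent given $\mathbb S$. ∎

**Proof of Proposition 2.** The law of $(X_t,Y_t)$ on $\{0,1,2\}^2$ is the symmetric matrix

$$\frac18\begin{pmatrix}1&1&0\\1&2&1\\0&1&1\end{pmatrix}.$$

Different times are independent, so we work at one time. For each edge and each set $\mathbb S$ of other nodes, condition on the values that $\mathbb S$ takes in $(W,X,Y,Z)=(0,1,1,2)$. The possible values of the cause are then as follows.

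| Edge | Set $\mathbb S$ | Cause, given effect $0$ | Cause, given effect $1$ |
|---|---|---|---|
| $X\to Z$ | any | $\{0\}$ | $\{0,1\}$ |
| $X\to Y$ | without $Z$ | $\{0,1\}$ | $\{0,1,2\}$ |
| $X\to Y$ | with $Z$ | $\{1\}$ | $\{1,2\}$ |
| $W\to Y$ | nonempty | $\{0\}$ | $\{0,1\}$ |

In each row the two sets have different sizes. This excludes independence. It also excludes a reverse additive noise model, under which the two sets would be translates of each other.

Only the edge $W\to Y$ with $\mathbb S=\varnothing$ remains. Assumption 4 does not concern this case, since $X\notin\mathbb S$. Dependence holds because $P(Y=0\mid W=0)=3/8$ and $P(Y=0\mid W=1)=1/8$. Thus Assumption 3 holds, and Assumption 4 holds with $\mathcal F=\{(x,n)\mapsto\varphi(x)+n\}$. ∎
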